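# A Short Proof of the Convergence of Measure Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Subramanya and Bilmes (2011) that alternating minimization on the measure propagation objective satisfies the five-points property and converges to the global minimum value. The proof rests on one fact: the gap in Jensen's inequality in the first argument of the objective does not depend on the second argument. Evaluating this gap at two points gives the five-points property, and summing gives convergence. The argument is self-contained and needs no derivatives, update formulas or auxiliary divergence. Lastly, we show that a small refinement gives a geometric rate whenever the entropy regularizer has positive weight, which settles that case of a conjecture from the same paper.

**Keywords:** graph-based semi-supervised learning, alternating minimization, five-points property, Kullback-Leibler divergence

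## 1. Introduction

When labels are scarce, a similarity graph can carry information from the few labeled samples to the many unlabeled ones. *Measure propagation* (MP), due to Subramanya and Bilmes (2011), does this by placing two probability measures at each vertex and penalizing the Kullback-Leibler divergence (KLD) across edges. The two families of measures are optimized in turn, a procedure called alternating minimization (AM). The main theoretical result about MP, Theorem 5 of that paper, is that AM reaches the global minimum value in the limit.

The standard route to such results is that of Csiszár and Tusnády (1984). One chooses an auxiliary divergence, proves a three-points and a four-points property for it, and adds the two to obtain a five-points property. Subramanya and Bilmes establish the first two properties by differentiating along segments, and then quote Csiszár and Tusnády for convergence. For a closely related objective, Harangi et al. (2022) shorten the calculation by substituting explicit formulas for the updates. There are also general criteria for smooth objectives (Bauschke et al., 2006; Byrne, 2013; Léger and Aubin-Frankowski, 2023).

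These arguments first convert the minimality of an iterate into a first-order condition or a formula. In this paper we show that the conversion can be skipped. Our contributions are the following:

1. We prove the five-points property by comparing each minimizer with one competitor and applying convexity once. The complete proof of the theorem consists of Lemmas 1 and 2 and Appendix A. It covers all non-negative weights and hyper-parameters, with no separate treatment of isolated vertices, zero probabilities or ties.

2. We obtain an explicit geometric rate from the same argument when the entropy weight is positive (see Section 5.2).

## 2. The Measure Propagation Objective

Let $\mathrm Y$ be a finite set of classes and $\triangle$ the simplex of probability measures on $\mathrm Y$. The graph has vertices $1,\dots,m$, of which the first $l$ carry labels $r_1,\dots,r_l\in\triangle$. Fix $\mu,\nu\ge0$ and weights $w'_{ij}\ge0$. In MP, $\mathbf W'=\mathbf W+\alpha\mathbf I$ for an affinity matrix $\mathbf W$ and some $\alpha\ge0$, but only non-negativity matters here. For $\mathrm p,\mathrm q\in\triangle^m$ the objective is

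$$
\mathcal C(\mathrm p,\mathrm q)=\sum_{i=1}^{l}D_{KL}(r_i\|q_i)+\mu\sum_{i,j=1}^{m}w'_{ij}D_{KL}(p_i\|q_j)-\nu\sum_{i=1}^{m}H(p_i),
$$

where $D_{KL}(p\|q)=\sum_y p(y)\log\frac{p(y)}{q(y)}$ and $H(p)=-\sum_y p(y)\log p(y)$. Subramanya and Bilmes call this function $\mathcal C_{MP}$. We use the conventions $0\log(0/z)=0$, $x\log(x/0)=\infty$ for $x>0$, and $0\cdot\infty=0$. Write $\mathcal C^*=\inf_{\mathrm p,\mathrm q\in\triangle^m}\mathcal C(\mathrm p,\mathrm q)$.

We need two classical properties of KLD, and we prove both.

**Lemma 1** *$\mathcal C$ is jointly convex, lower semicontinuous and bounded below. It is finite whenever all entries of $\mathrm q$ are positive.*

**Proof** For $x,z\in[0,1]$,

$$
x\log\frac xz=\sup_{\tau>0}\,\big(x\log\tau+x-\tau z\big).
$$

For $x,z>0$ this is $\log u\le u-1$ at $u=\tau z/x$, with equality when $u=1$. For $xz=0$ it follows from the conventions. As a supremum of linear functions, $x\log(x/z)$ is convex and lower semicontinuous. It is at least $-1$ (take $\tau=1$), and it is finite when $z>0$. Finally, $\mathcal C$ is a non-negative combination of such terms, with $z=1$ in the entropy terms. ■

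The second property is the *compensation identity* (see Topsøe, 1979).

**Lemma 2** *Let $\mathrm p',\mathrm p\in\triangle^m$, $0<t<1$ and $\bar{\mathrm p}=(1-t)\mathrm p'+t\mathrm p$. There is a real number $J$, independent of $\mathrm s$, such that*

$$
(1-t)\,\mathcal C(\mathrm p',\mathrm s)+t\,\mathcal C(\mathrm p,\mathrm s)=\mathcal C(\bar{\mathrm p},\mathrm s)+J\qquad\text{for all }\mathrm s\in\triangle^m. \tag{1}
$$

**Proof** Put $\gamma_i=\nu+\mu\sum_jw'_{ij}$, and $r_j=0$ for $j>l$. Splitting the logarithms gives $\mathcal C(\mathrm p,\mathrm s)=E(\mathrm p)+L(\mathrm p,\mathrm s)$, where

$$
\begin{aligned}
E(\mathrm p)&=-\sum_{j\le l}H(r_j)-\sum_i\gamma_iH(p_i)\in\mathbb R,\\
L(\mathrm p,\mathrm s)&=\sum_{j,y}\Big(r_j(y)+\mu\sum_iw'_{ij}\,p_i(y)\Big)\log\frac1{s_j(y)}\in[0,\infty].
\end{aligned}
$$

The coefficients in $L$ are non-negative and affine in $\mathrm p$. Hence $(1-t)L(\mathrm p',\mathrm s)+tL(\mathrm p,\mathrm s)=L(\bar{\mathrm p},\mathrm s)$, infinite values included. Take $J=(1-t)E(\mathrm p')+tE(\mathrm p)-E(\bar{\mathrm p})$. ■

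## 3. Alternating Minimization (AM)

Starting from $\mathrm q^{(0)}\in\triangle^m$, AM chooses, for $n=1,2,\dots$,

$$
\mathrm p^{(n)}\in\operatorname*{argmin}_{\mathrm p\in\triangle^m}\mathcal C(\mathrm p,\mathrm q^{(n-1)}),\qquad
\mathrm q^{(n)}\in\operatorname*{argmin}_{\mathrm q\in\triangle^m}\mathcal C(\mathrm p^{(n)},\mathrm q).
$$

Minimizers exist by Lemma 1 and compactness, and ties may be broken arbitrarily. Write $\mathcal C^{(n)}=\mathcal C(\mathrm p^{(n)},\mathrm q^{(n)})$. By construction,

$$
\mathcal C^{(n)}\le\mathcal C(\mathrm p^{(n)},\mathrm q^{(n-1)})\le\mathcal C(\mathrm p,\mathrm q^{(n-1)})\qquad\text{for all }\mathrm p\in\triangle^m. \tag{2}
$$

In particular, $\mathcal C^{(n)}$ is non-increasing.

**Theorem 3 (Convergence of AM on $\mathcal C$, see Appendix A)** *If $q_i^{(0)}(y)>0$ for all $i$ and $y$, then*

*(a)* $\mathcal C(\mathrm p,\mathrm q)+\mathcal C(\mathrm p,\mathrm q^{(0)})\ge\mathcal C(\mathrm p,\mathrm q^{(1)})+\mathcal C(\mathrm p^{(1)},\mathrm q^{(1)})$ *for all $\mathrm p,\mathrm q\in\triangle^m$, and*

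*(b)* $\lim_{n\to\infty}\mathcal C(\mathrm p^{(n)},\mathrm q^{(n)})=\mathcal C^*$.

This is Theorem 5 of Subramanya and Bilmes (2011), and part (a) is the *five-points property* (5-pp). Their statement prints $\mathrm p^{(0)}$ in place of $\mathrm q^{(0)}$ in (a). Their Definition 3 and Appendix D show that $\mathrm q^{(0)}$ is meant.

To prove (a), we move from $(\mathrm p^{(1)},\mathrm q^{(1)})$ a fraction $t$ of the way toward $(\mathrm p,\mathrm q)$, reaching a point $(\bar{\mathrm p},\bar{\mathrm q})$. Equation 1 at $\mathrm s=\mathrm q^{(0)}$ bounds $J$ from above, and at $\mathrm s=\bar{\mathrm q}$ it bounds the same $J$ from below. Comparing the bounds eliminates $J$, whose value is never needed.

## 4. Connections to Other Approaches

In this section we compare the proof with its closest predecessors and identify what it borrows.

### 4.1 Proofs Based on Three and Four Points

The shortest earlier elementary proof that we know for an objective of this type is that of Harangi et al. (2022, Propositions 13 and 14 and Theorem 3). Their objective is the middle term of $\mathcal C$ under support constraints, and their method adapts to $\mathcal C$. They solve both minimization steps explicitly and introduce an auxiliary divergence. From the two formulas they derive a Pythagorean identity and a four-points inequality, checking vanishing entries in each. Positivity of the iterates then allows the auxiliary divergence to be cancelled. Table 1 summarizes the differences.

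| Ingredient | Subramanya and Bilmes | Harangi et al. | This paper |
|---|---|---|---|
| Differentiation | Yes | No | No |
| Closed-form updates | No | Yes | No |
| Auxiliary divergence | Yes | Yes | No |
| Division by entries of the iterates | Yes | Yes | No |
| Use of $\log u\le u-1$ | On ratios of four measures | On ratios of four measures | Only for convexity of KLD |
| From 5-pp to convergence | Cited | Proved | Proved |

Table 1: Ingredients of three convergence proofs.

The two bounds on $J$ in Appendix A are finite-$t$ counterparts of the three- and four-points properties. Indeed, $J/t$ tends to $\sum_i\gamma_iD_{KL}(p_i\|p_i^{(1)})$ as $t\to0$. The saving comes from cancelling $J$ *before* taking the limit. No difference quotient is then left to evaluate, and the boundary of the simplex causes no difficulty.

### 4.2 Proofs Based on Convexity

The upper bound on $J$ is a known device. It underlies the proof of the Pythagorean inequality from the compensation identity (Topsøe, 1979), and similar comparisons along a curve are standard for gradient flows (Ambrosio et al., 2008, Chapter 4).

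The role of joint convexity is also known. Byrne (2013), following Eggermont and LaRiccia, derives the four-points property from it for Bregman divergences; see also Bauschke et al. (2006). Those arguments use gradients at interior points.

Closest in spirit is Theorem 2.14 of Léger and Aubin-Frankowski (2023). It derives 5-pp from convexity of the partially minimized objective along suitable curves, for smooth non-degenerate costs with non-negative cross-curvature. Equation 1 corresponds to zero cross-curvature. Aubin-Frankowski et al. (2025) develop related conditions for non-smooth, finite-valued costs.

The summation that leads from 5-pp to convergence is standard, and we follow Theorem 2.3 of Léger and Aubin-Frankowski (2023). What we believe to be new is the direct derivation of 5-pp: evaluating Equation 1 a second time, at the moving point $\bar{\mathrm q}$, and eliminating $J$.

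## 5. Discussion

We record two by-products of the proof.

### 5.1 Directed Graphs, Priors and Constraints

Symmetry of $\mathbf W'$ is never used, so directed graphs are already covered. Lemmas 1 and 2 remain true if a continuous convex function $\triangle^m\to\mathbb R$ of $\mathrm p$ is added to $\mathcal C$, which accommodates strictly positive label priors. Appendix A also applies unchanged if $\mathrm p$ and $\mathrm q$ are each confined to a non-empty closed convex subset of $\triangle^m$, the second containing $\mathrm q^{(0)}$. In that setting the updates generally have no closed form.

### 5.2 Rate of Convergence of MP

Subramanya and Bilmes (2011, Conjecture 13) conjectured from experiments that MP converges at a geometric rate. Acharya et al. (2012) obtained a linear rate for a related objective by analyzing its Hessian. Our argument gives a global bound with explicit constants.

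**Theorem 4 (Rate of Convergence, see Appendix B)** *Let $\varepsilon=\min_{i,y}q_i^{(0)}(y)>0$ and $K=\big(l+\mu\sum_{i,j}w'_{ij}\big)\log(1/\varepsilon)$. Then $\mathcal C^{(n)}-\mathcal C^*\le K/n$ for all $n\ge1$. If $\nu>0$, then also (with $0^0=1$)*

$$
\mathcal C^{(n)}-\mathcal C^*\le K\eta^{\,n-1},\qquad \eta=1-\frac{\nu}{\max_i\gamma_i}\in[0,1).
$$

This proves the conjecture for the objective values when $\nu>0$, a condition that Subramanya and Bilmes also impose in their squared-loss rate theorem. We do not claim a geometric rate for $\nu=0$.

## 6. Conclusions

The convergence theorem for MP follows from joint convexity, lower semicontinuity and the fact that the coupling term is affine in $\mathrm p$. The iterates enter the proof only through their defining property as minimizers. Retaining the extra convexity supplied by the entropy regularizer turns the same proof into a geometric rate.

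## Appendix A. Proof of Convergence

We first prove a slightly sharper form of 5-pp. It assumes nothing about $\mathrm q^{(0)}$, so it applies to every step of AM.

**Lemma 5** *For all $\mathrm q^{(0)},\mathrm p,\mathrm q\in\triangle^m$,*

$$
\mathcal C(\mathrm p,\mathrm q^{(1)})+\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)})\le\mathcal C(\mathrm p,\mathrm q)+\mathcal C(\mathrm p,\mathrm q^{(0)}).
$$

**Proof** We may assume that the right side is finite. Then $\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)})$ and $\mathcal C^{(1)}$ are finite by Equation 2. For $0<t<1$ put

$$
\bar{\mathrm p}=(1-t)\mathrm p^{(1)}+t\mathrm p,\qquad\bar{\mathrm q}=(1-t)\mathrm q^{(1)}+t\mathrm q,
$$

and let $J$ be given by Lemma 2 with $\mathrm p'=\mathrm p^{(1)}$.

First take $\mathrm s=\mathrm q^{(0)}$ in Equation 1. Minimality of $\mathrm p^{(1)}$ gives $\mathcal C(\bar{\mathrm p},\mathrm q^{(0)})\ge\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)})$, so

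$$
J\le t\big[\mathcal C(\mathrm p,\mathrm q^{(0)})-\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)})\big]. \tag{3}
$$

Next take $\mathrm s=\bar{\mathrm q}$. Minimality of $\mathrm q^{(1)}$ gives $\mathcal C^{(1)}\le\mathcal C(\mathrm p^{(1)},\bar{\mathrm q})$, so

$$
(1-t)\,\mathcal C^{(1)}+t\,\mathcal C(\mathrm p,\bar{\mathrm q})\;\le\;\mathcal C(\bar{\mathrm p},\bar{\mathrm q})+J\;\le\;(1-t)\,\mathcal C^{(1)}+t\,\mathcal C(\mathrm p,\mathrm q)+J, \tag{4}
$$

where the second inequality is joint convexity. Cancel $(1-t)\,\mathcal C^{(1)}$, apply Equation 3 and divide by $t$:

$$
\mathcal C(\mathrm p,\bar{\mathrm q})\le\mathcal C(\mathrm p,\mathrm q)+\mathcal C(\mathrm p,\mathrm q^{(0)})-\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)}).
$$

As $t\to0$ we have $\bar{\mathrm q}\to\mathrm q^{(1)}$, and lower semicontinuity finishes the proof. ■

**Proof of Theorem 3** Lemma 5 applied to step $n$, together with Equation 2, gives for all $\mathrm p,\mathrm q\in\triangle^m$

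$$
\mathcal C(\mathrm p,\mathrm q^{(n)})+\mathcal C^{(n)}\le\mathcal C(\mathrm p,\mathrm q)+\mathcal C(\mathrm p,\mathrm q^{(n-1)}). \tag{5}
$$

The case $n=1$ is (a).

For (b), fix $\mathrm p,\mathrm q$ with $\mathcal C(\mathrm p,\mathrm q)<\infty$. Since $\mathrm q^{(0)}$ is positive, $\mathcal C(\mathrm p,\mathrm q^{(0)})$ is finite, and by Equation 5 so is every $\mathcal C(\mathrm p,\mathrm q^{(n)})$. Sum Equation 5 over the first $n$ steps and use that $\mathcal C^{(n)}$ is non-increasing:

$$
n\big[\mathcal C^{(n)}-\mathcal C(\mathrm p,\mathrm q)\big]\le\mathcal C(\mathrm p,\mathrm q^{(0)})-\mathcal C(\mathrm p,\mathrm q^{(n)})\le\mathcal C(\mathrm p,\mathrm q^{(0)})-\mathcal C^*. \tag{6}
$$

The right side is finite and independent of $n$, so $\mathcal C^*\le\lim_n\mathcal C^{(n)}\le\mathcal C(\mathrm p,\mathrm q)$. Taking the infimum over $\mathrm p,\mathrm q$ gives (b). ■

## Appendix B. Convergence Rate of MP

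**Proof of Theorem 4** By Lemma 1 and compactness, $\mathcal C$ has a minimizer $(\mathrm p^*,\mathrm q^*)$. Put $e_n=\mathcal C(\mathrm p^*,\mathrm q^{(n)})-\mathcal C^*$, which is finite by the proof of Theorem 3. The coefficients in $L$ sum to $l+\mu\sum_{i,j}w'_{ij}$, and $L\ge0$, so

$$
e_0=L(\mathrm p^*,\mathrm q^{(0)})-L(\mathrm p^*,\mathrm q^*)\le K.
$$

Equation 6 at $(\mathrm p^*,\mathrm q^*)$ now gives the bound $K/n$.

Suppose $\nu>0$. In the proof of Lemma 5 we have $J=\sum_i\gamma_iJ_i$, where

$$
J_i=H(\bar p_i)-(1-t)H(p_i^{(1)})-tH(p_i)\ge0
$$

by concavity of $H$. In Equation 4, apply convexity only to the KLD terms of $\mathcal C$ and keep the entropy term exactly. The $J$ on the far right is then replaced by

$$
J-\nu\sum_iJ_i\le\eta J.
$$

The remaining steps are unchanged. Whenever $\mathcal C(\mathrm p,\mathrm q)$ and $\mathcal C(\mathrm p,\mathrm q^{(0)})$ are finite, they give

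$$
\mathcal C(\mathrm p,\mathrm q^{(1)})-\mathcal C(\mathrm p,\mathrm q)\le\eta\big[\mathcal C(\mathrm p,\mathrm q^{(0)})-\mathcal C(\mathrm p^{(1)},\mathrm q^{(0)})\big].
$$

Léger and Aubin-Frankowski (2023) call such an inequality a strong five-point property and use it to obtain linear rates. Apply it to step $n$ with $(\mathrm p,\mathrm q)=(\mathrm p^*,\mathrm q^*)$. Since $\mathcal C(\mathrm p^{(n)},\mathrm q^{(n-1)})\ge\mathcal C^*$, we get $e_n\le\eta\,e_{n-1}$. Finally, Equation 2 gives

$$
\mathcal C^{(n)}-\mathcal C^*\le e_{n-1}\le K\eta^{\,n-1}.\qquad■
$$
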